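# The Right Menu Size for Top-$K$ Recovery from Choice Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistician who collects choice data must decide how many items to show at a time before knowing their utilities. We ask whether one menu size is right for all utilities at once when the goal is to recover the top $K$ of $n$ items. Under the Multinomial Logit model the answer is yes. Uniformly random menus of size $\Theta(n/K)$, with a counting algorithm, come within a constant factor of the best passive design and estimator tailored to the instance. No other order of magnitude has this property. Among random utility models with log-concave noise that is unbounded above, such a size exists if and only if the upper tail of the noise is exponential up to constant factors. Under the Probit model with $K=n^\alpha$, the best single size loses a factor $n^{(\sqrt\alpha+\sqrt{1-\alpha}-1)^2+o(1)}$, whose exponent peaks at $3-2\sqrt2$. Splitting the samples among logarithmically many sizes makes this loss polylogarithmic.

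## 1 Introduction

In a discrete choice survey, each respondent sees a *menu* of items and picks one. Nguyen (2022) studied top-$K$ recovery from such data under random utility models with i.i.d. noise (IID-RUMs). He showed that ranking items by their number of wins, the choice-based Borda count, is optimal in the worst case for each menu size $m$. For the Multinomial Logit (MNL) model he also found that the sample complexity scales as $1+1/m$, so that larger menus help with diminishing returns. His simulations show a similar pattern under the Probit model.

**Our motivation:** The constants in that scaling depend on the spread of the utilities, and they can dominate. If the utilities are far apart, a small menu rarely contains both contenders for the $K$-th place. A large menu almost always contains a better item that hides them. The best size therefore appears to depend on the very quantities that the survey is meant to reveal. We determine when it does.

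**Our contributions:**

- In Sections 3 and 4, we modify the Borda count so that its variance is governed by surprising outcomes rather than by all wins.
- In Section 5, we prove a lower bound that holds at every utility vector and for every distribution over menus.
- In Section 6, we compare all menu sizes with a single size $m^*=\Theta(n/K)$. The cost of committing to one size is governed by an explicit function of three noise quantiles. It is bounded for Gumbel, exponential, logistic and Laplace noise, and can be polynomial in $n$ for Gaussian noise.

### 1.1 Related works

Besides Nguyen (2022), the closest work is by Vojnović and Yun (2017). They describe how estimation error and two-class classification depend on the menu size and the noise when the utilities lie in a bounded range. They find only marginal gains from larger menus for Gumbel, Laplace and Gaussian noise. We place no restriction on the utilities, and this separates Gaussian noise from the other two by a power of $n$.

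For pairwise data, Shah and Wainwright (2018) analyze the Borda count. Chen, Fan, Ma and Wang (2019) give optimal bounds for a bounded utility range, and upper and lower bounds for a growing one. Our benchmark, a competitor who knows the instance up to relabeling, follows Chen, Gopi, Mao and Schneider (2017), except that our competitor also chooses the design. Chen, Li and Mao (2018) give a nearly instance-optimal *adaptive* algorithm under MNL. There the menu size is only a cap, so increasing it cannot hurt. Yu, Ma and Zhao (2026) use fixed menus of size about $n/2$ for the different goals of model estimation and nest identification.

Two ingredients have precedents. Reducing the variance of win counts over $\log\log n$ stages is an idea of Mao, Weed and Rigollet (2018) for noisy sorting. Pools of size about $n/K$ are standard in group testing (Aldridge, Johnson and Scarlett, 2019).

## 2 Notations and problem formulation

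The items have utilities, or partworths, $U_1\ge\dots\ge U_K>U_{K+1}\ge\dots\ge U_n$, with $2\le K<n$. (For $K=1$, one choice from the full menu may settle the problem.) From a menu $S$, the user picks the item $y\in S$ maximizing $U_i+\epsilon_i$. We write $\rho(i|S)$ for the probability that $y=i$.

The $\epsilon_i$ are i.i.d., with a log-concave density $f$ whose support is unbounded above. Let $F$ be the distribution function, $\bar F=1-F$ and $Q=\bar F^{-1}$. We scale noise and partworths together so that $f(Q(1/2))=1/2$, and put
$$g=U_K-U_{K+1},\qquad \gamma=\min\{g,1\}.$$
Throughout, $0<\delta\le 1/(8n)$, and $c,C$ denote positive absolute constants.

**Designs.** A *passive design* draws menus i.i.d. from an arbitrary distribution, which may mix sizes. Let $N^*$ be the least sample size at which some passive design and some estimator recover the top $K$ items with probability at least $1-\delta$ under every labeling of the items. Both may depend on $f$ and on the sorted vector $U$. Define $N_m$ in the same way using only menus of size $m$. For fixed $f,n,K$, the cost of committing to this size is
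$$\mathrm{Price}(m)=\sup_{U,\delta}\ N_m/N^*.$$

**Scores.** For a uniformly random menu $S$ of size $m$, put $q=m/n$ and $r=(m-1)/(n-1)$. Nguyen's generalized Borda score is $\tau_i=\mathbb P(y=i\mid i\in S)$. Let
$$\Delta=\tau_K-\tau_{K+1},\qquad \Gamma_m=q\Delta=\mathbb P(y=K)-\mathbb P(y=K+1).$$
Our candidate size is
$$m^*=1+\Big\lceil \frac{n-1}{8K}\Big\rceil .$$

**Noise parameters.** Define
$$\Xi=\frac1{\bar F\big(Q(1/K)+Q(K/n)-Q(1/n)\big)},\qquad \kappa=\sup_x\frac{f(x)}{\bar F(x)+n^{-2}\sqrt{\bar F(x)}}.$$
We have $1\le\Xi\le n/K$, and $\Xi=1$ for exponential noise. The number $\kappa\ge1/2$ is the largest hazard rate, with the far tail discounted. It is $O(1)$ for MNL and $O(\sqrt{\log n})$ for Probit. Bounds involving $\kappa$ are vacuous if it is infinite.

## 3 The corrected Borda count algorithm

Suppose that $T$ is a guess of the top $K$ items. We predict that $i\in S$ wins exactly when none of its rivals belongs to $T$. Given $i\in S$, this prediction has the known mean
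$$\pi_i(T)=\binom{n-1-|T\setminus\{i\}|}{m-1}\Big/\binom{n-1}{m-1}.$$
It therefore suffices to count the outcomes that contradict the prediction.

**Algorithm 1.** *Input:* $\delta$, and $N$ samples with uniformly random menus of size $m$. Set $L=\log(4n^2/\delta)$ and $t_0=\lceil\log_2\log_2 n\rceil$.

1. Count the wins $W_i$ in the first $\lfloor N/2\rfloor$ samples, and let $T$ be the $K$ items with the most wins. If $\sqrt{W_i}-\sqrt{W_j}>3\sqrt L$ for all $i\in T$ and $j\notin T$, return $T$.
2. For $t=t_0,t_0-1,\dots,0$, take $N_t=\lfloor N/2^{t+2}\rfloor$ unused samples and compute
$$\hat\tau_i=\pi_i(T)+\frac1{qN_t}\sum_{(S,y):\,i\in S}\big(\mathbf 1[y=i]-\mathbf 1[S\cap T\subseteq\{i\}]\big).$$
Replace $T$ by the $K$ items with the largest $\hat\tau_i$.
3. Return $T$.

Ties are broken arbitrarily. The algorithm uses neither $U$ nor $f$, and it runs in time $O(Nm+n\log\log n)$.

## 4 Sample complexity bound

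In this section $m=m^*$. Let $v_i(T)$ be the probability, given $i\in S$, that the prediction for $i$ is wrong. Write $v_i=v_i([K])$.

**Lemma 4.1.** *Algorithm 1 returns $[K]$ with probability at least $1-\delta$ if*
$$N\ge C\,\frac{\min\{\tau_K,v_K\}+\Delta}{q\Delta^2}\,\log\frac n\delta .$$

Nguyen's bound has the same form with $\tau_K$ in place of the minimum. The minimum matters because log-concavity ties it to the score gap.

**Lemma 4.2.** $\min\{\tau_K,v_K\}\le 385\,\Delta/\gamma$.

Together the two lemmas give our upper bound.

**Theorem 4.3.** *With menus of size $m^*$, Algorithm 1 succeeds with probability at least $1-\delta$ if*
$$N\ge \frac{C\log(n/\delta)}{\gamma\,\Gamma_{m^*}}.$$

For widely spaced partworths and $K\le n/2$, this is of order $K^2\log(n/\delta)$. The bound for the uncorrected count has $K^3$ in place of $K^2$.

## 5 Information-theoretic lower bound

Any estimator must distinguish the true labeling from the one that exchanges items $K$ and $K+1$. This gives a bound at every instance.

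**Theorem 5.1.** *For every $U$ and every $m$,*
$$N_m\ge \frac{c\log(n/\delta)}{\Gamma_m},\qquad N^*\ge\frac{c\log(n/\delta)}{\kappa\gamma\,(\max_{m'}\Gamma_{m'}+\kappa\Gamma_2)}.$$

The second bound also holds for arbitrary lists of menus fixed in advance, provided $\kappa g\le1/4$. For such lists and any gap, it holds without the logarithm.

## 6 The optimal menu size

The upper bound involves $\Gamma_{m^*}$, while the lower bound involves all sizes. The following comparison connects them and is our main technical step.

**Lemma 6.1.** *For every $U$ and $m$, we have $\Gamma_m\le C\kappa\,\Xi\,\Gamma_{m^*}$. If $m\le 8n/K$, then $\Gamma_m\le C\,\Gamma_{m^*}$.*

**Theorem 6.2.** *(a) For every $U$, Algorithm 1 with menus of size $m^*$ needs at most $C\kappa^2\,\Xi\,N^*$ samples.*

*(b) For every $m$, with $\theta=mK/n$,*
$$\mathrm{Price}(m)\ge c\max\Big\{\frac{\Xi}{\max\{1,\theta\}},\ \frac{e^\theta}{\theta^2}\Big\}.$$
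*Consequently,*
$$\frac{c\,\Xi}{\log(2\Xi)}\le\min_m\mathrm{Price}(m)\le \mathrm{Price}(m^*)\le C\kappa^2\,\Xi.$$

Two instances give part (b). Widely spaced partworths force $m$ to be close to $n/K$. In the other instance, $K$ equal items lead the rest by just enough to win a constant share of the choices from the full menu. Their share on menus of size $n/K$ is at most $1/\Xi$.

We say that the noise has an *exponential tail* if, for some $\beta>0$, the function $e^{\beta x}\bar F(x)$ stays between two positive constants on $x\ge0$. Gumbel (MNL), exponential, logistic and Laplace noise all qualify.

**Theorem 6.3.** *Fix the noise. There is a rule $m(n,K)$ whose price is bounded over all $n$ and $K$ if and only if the noise has an exponential tail. In that case $m^*$ is such a rule, every such rule is $\Theta(n/K)$, and*
$$N^*=\Theta\Big(\frac{\log(n/\delta)}{\gamma\,\Gamma_{m^*}}\Big)\quad\text{for every }U,$$
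*with constants depending only on the noise.*

**Theorem 6.4.** *Under the Probit model, if $K=n^{\alpha+o(1)}$ with $0<\alpha<1$, then*
$$\min_m\mathrm{Price}(m)=n^{(\sqrt\alpha+\sqrt{1-\alpha}-1)^2+o(1)},$$
*and $m^*$ attains this exponent. At $\alpha=1/2$ the exponent is $3-2\sqrt2$.*

This loss applies to every estimator, even one that knows the noise. It can be avoided by using several sizes.

**Theorem 6.5.** *Split the samples equally among the sizes $2^jm^*\le n$, $j\ge0$. Run Step 1 at each size, and if it never returns a set, run Steps 2 and 3 at size $m^*$. For every $U$, a total of $C\kappa^2(\log n)^3N^*$ samples suffices for success with probability $1-\delta$.*

## 7 Conclusion

Under exponential-tailed noise, the menu size can be chosen from $n$ and $K$ alone at a constant cost. Under Gaussian noise it cannot, and a design that must work for all partworths should mix sizes. We have not optimized the constant in $m^*$ or the logarithms in Theorem 6.5. Heavy-tailed noise falls outside our convexity arguments and remains open.

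## A Proofs

At $m=m^*$ we repeatedly use
$$\frac{m-2}{n-2}\le\frac1{8K}\le r\le q\le\frac3K. \tag{1}$$

### A.1 Properties of log-concave IID-RUMs

We need three standard facts.

**(F1)** The function $J=f\circ Q$ is concave on $(0,1)$, since $J'=-(\log f)'\circ Q$ (Bobkov, 1996). Set $J(1)=0$. Then $J(p)/p$ is nonincreasing, and our scaling gives $J(p)\ge\min\{p,1-p\}$.

**(F2)** The nondecreasing function $\Psi_d(p)=\bar F(Q(p)-d)$, with $\Psi_d(0)=0$, is concave for $d\ge0$ and convex for $d\le0$. Indeed, its derivative is the monotone likelihood ratio $f(x-d)/f(x)$ at $x=Q(p)$.

**(F3)** The hazard rate $f/\bar F$ is nondecreasing, so $\ell(t)=Q(e^{-t})$ is concave.

By (F1), the interquartile interval has length at most $2$. Cutting it into at most $3/\gamma$ pieces of length at most $\gamma$ shows that $\mathbb P(|\epsilon_1-\epsilon_2|<g)\ge\gamma/12$. The menu $\{K,K+1\}$ alone therefore gives
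$$\Gamma_2\ge\gamma/(6n^2). \tag{2}$$

**Exchanging the two boundary items.** For $z\in[0,g]$, let $U^z$ be obtained by lowering $U_K$ and raising $U_{K+1}$ by $z$. For distinct $i,k\in S$, put
$$a_{ik}=\int f(x-U^z_i)f(x-U^z_k)\prod_{l\in S\setminus\{i,k\}}F(x-U^z_l)\,dx,\qquad a_{ii}=\sum_{k\ne i}a_{ik}.$$
Set these to zero when an index is outside $S$. Then $\partial\rho(k|S)/\partial U_i=-a_{ik}$ and $\partial\rho(i|S)/\partial U_i=a_{ii}$. If $M_i$ is the largest perceived utility among the rivals of $i$, then
$$\rho(i|S)=\mathbb E\,\bar F(M_i-U_i^z),\qquad a_{ii}=\mathbb E\,f(M_i-U_i^z). \tag{3}$$

Let $\lambda_m(z)$ be the average of $a_{KK}$ over all menus of size $m$. Along the path, $\mathbb P(y=K)$ falls by $\Gamma_m$ in total, at rate $\mathbb E_S[a_{KK}+a_{K,K+1}]$. Hence
$$\int_0^g\lambda_m\,dz\le\Gamma_m\le2\int_0^g\lambda_m\,dz. \tag{4}$$

**One profile for all menu sizes.** Fix $z$. Given $\epsilon_K=Q(p)$, item $k$ beats item $K$ with probability $c_k(p)=\Psi_{U^z_k-U^z_K}(p)$. Call items $1,\dots,K-1$ *strong*, together with $K+1$ if $z>g/2$. Call the other rivals *weak*.

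Let $\mu_+$ and $\mu_-$ be the sums of $c_k$ over strong and weak items, and let $\mu=\mu_++\mu_-$. By (F2), $\mu_+$ is concave and $\mu_-$ is convex. Moreover $(K-1)p\le\mu_+(p)\le K$. Define
$$p_s=\sup\{p\in(0,1):\mu(p)\le s\},\qquad \varphi(s)=J(p_s),\qquad I=\int_0^{4K}\varphi(s)\,ds .$$
None of these depends on $m$.

**Lemma A.1.** *For every $m$,*
$$\lambda_m\le e^3q^2\int_0^\infty e^{-qs}\varphi(s)\,ds.$$
*For $m=m^*$, we have $\lambda_m\ge qrI/2\ge I/(128K^2)$. Finally, $\Gamma_m\le4(m/m')^2\,\Gamma_{m'}$ whenever $m'\le m$.*

*Proof.* Substituting $x=U_K^z+Q(p)$ gives
$$\lambda_m=qr\sum_{k\ne K}\int_0^1J(p)\,\omega_k(p)\,dc_k(p),$$
where $\omega_k$ is the average of $\prod_{l\in A}(1-c_l)$ over the $(m-2)$-subsets $A$ of $[n]\setminus\{K,k\}$. The union bound and Maclaurin's inequality give
$$1-\tfrac{m-2}{n-2}\,\mu\le\omega_k\le\exp\big(-\tfrac{m-2}{n-2}(\mu-c_k)\big)\le e^{3-q\mu}.$$
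The last step uses $\frac{m-2}{n-2}\ge q-\frac2n$ and $\mu\le n$. The first two claims follow from the substitution $s=\mu(p)$ and (1). The third follows from (4), since $\omega_k$ is nonincreasing in $m$. ∎

**Lemma A.2.** *(a) If $s\ge s'\ge2K$, then $p_s\le(s/K)\,p_{s'}$ and $\varphi(s)\le(s/K)\,\varphi(s')$.*

*(b) If $K\ge8$ and $0<s\le K/8$, then $p_s\le256\,\Xi\,(1+s)I/K^2$ and $p_s\le e^{-z}$.*

*Proof.* (a) The case $p_{s'}=1$ is trivial. Otherwise $\mu_-(p_{s'})\ge s'-K\ge K$, so convexity gives $\mu(p)\ge Kp/p_{s'}$ for $p\ge p_{s'}$. This bounds $p_s$, and (F1) then bounds $\varphi(s)$.

(b) For every $s$ we have $p_s\le s/(K-1)<2s/K$. Thus $\varphi(s)\ge p_s$ for $s\le K/4$, and
$$I\ge(K/8)\,p_{K/8}. \tag{5}$$
Let $1\le s\le K/8$, and put
$$\sigma=Q(s/n)-Q(K/n)>0,\qquad p'=\frac{Kp_s}{2s\,\Xi}<1 .$$
By (F3), $Q(s/n)-Q(s/K)\ge Q(1/n)-Q(1/K)$. Therefore $\Psi_\sigma(s/K)\ge1/\Xi$. Concavity now gives
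$$\Psi_\sigma(p_s)\ge\frac{Kp_s}{2s}\,\Psi_\sigma(2s/K)\ge p',$$
so $Q(p')\ge Q(p_s)-\sigma$. Each weak item thus satisfies $c_k(p')\le\Psi_\sigma(c_k(p_s))$. Padding the sum to $n$ terms with zeros and applying Jensen's inequality,
$$\mu_-(p')\le n\,\Psi_\sigma(s/n)=K.$$

We claim that $p_{K/8}\ge p'/16$. This is clear if $p'/16\le p_s$. Otherwise concavity gives $\mu_+(p'/16)\le sp'/(16p_s)\le K/32$, and convexity gives $\mu_-(p'/16)\le K/16$. Their sum is below $K/8$, which proves the claim. With (5) we obtain $p_s\le256\,\Xi sI/K^2$. For $s<1$, use $p_s\le p_1$.

For the last assertion, $(K-1)\Psi_z(p_s)\le\mu(p_s)\le K/8$. So $Q(p_s)-z$ lies above the median, where the hazard rate is at least $1$. Hence $p_s\le e^{-z}\Psi_z(p_s)\le e^{-z}$. ∎

### A.2 Sample complexity of the corrected count

**Step 1, at any menu size.** Let $w_i=\mathbb EW_i$. The binomial Chernoff bounds give $|\sqrt{W_i}-\sqrt{w_i}|\le\sqrt{2L}$ for all $i$, except with probability $2ne^{-L}$. On this event, any set returned by Step 1 is correct. A set is returned if $\sqrt{w_K}-\sqrt{w_{K+1}}\ge6\sqrt L$, which holds when
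$$\lfloor N/2\rfloor\ge144\,L\tau_K/(q\Delta^2). \tag{6}$$

*Proof of Lemma 4.1.* By (6), it suffices to show that Step 2 succeeds when $N\ge CLV/(q\Delta^2)$, where $V=v_K+\Delta$.

*Comparing two items.* For $i<j$, couple a sample conditioned on $i\in S$ with one conditioned on $j\in S$ by transposing $i$ and $j$ in both the menu and the noise vector. If $j$ wins the second sample, then $i$ wins the first. The two win indicators therefore differ with probability $\tau_i-\tau_j$. The two predictions agree unless the menu contains both items. Hence
$$|v_i-v_j|\le|\tau_i-\tau_j|+r. \tag{7}$$

Take $i=K$ and $j=K+1$. Consider the event that the first menu contains $K+1$, misses $[K-1]$, and has $\epsilon_K<\epsilon_{K+1}$. By (1), it has probability at least $7r/16$. On this event $K+1$ loses the second sample, so either the prediction for $K$ is wrong or the win indicators differ. Thus $r\le3V$.

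*Variance under a wrong guess.* For $|T|=K$, let $\eta(T)=\tau_K-\min_{i\in T}\tau_i$ and $h=|T\setminus[K]|$. Then $v_i(T)\le v_i+2hr$.

If $h\ge1$, put $j=K+h$, so that $\tau_K-\tau_j\le\eta(T)$. Given $j\in S$, each $k$ with $K<k<j$ is the smallest index in $S$ with probability at least $3r/4$, by (1). On each of these disjoint events, $j$ is predicted to win and loses with probability at least $1/2$. So $v_j\ge\frac38(h-1)r$. With (7) and $r\le3V$, this gives $hr\le C(V+\eta(T))$, and therefore
$$v_i(T)\le C\big(V+\eta(T)+|\tau_i-\tau_K|\big). \tag{8}$$

*One stage.* Let $\eta_t$ be the value of $\eta$ after stage $t$, and $\eta_{t_0+1}$ its value after Step 1. Put $\xi_t=L/(qN_t)$. Since $N\ge CL\ge2^{t_0+2}$, we have $N_t\ge N/2^{t+3}$.

Given $T$, the estimate $\hat\tau_i$ is unbiased. Each sample contributes a term in $[-1,1]$ with second moment $qv_i(T)$. By Bernstein's inequality,
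$$|\hat\tau_i-\tau_i|\le\sqrt{2v_i(T)\xi_t}+2\xi_t\quad\text{for all }i,$$
except with probability $2ne^{-L}$.

If the new set is wrong, let $j$ be its worst item and let $i\le K$ be an item it omits. Then $\hat\tau_j\ge\hat\tau_i$. By (8), the gap $G=\tau_i-\tau_j\ge\eta_t$ satisfies $G\le C\sqrt{(V+\eta_{t+1}+G)\xi_t}+4\xi_t$. Solving for $G$,
$$\eta_t\le C\big(\sqrt{(V+\eta_{t+1})\xi_t}+\xi_t\big).$$
This also holds if the new set is correct, since then $\eta_t=0$.

*All stages.* Put $x_t=1+\eta_t/V$. If the constant in the bound on $N$ is large enough, the last display and $\Delta\le V$ give
$$\eta_t\le2^{t-5}\sqrt{x_{t+1}}\,\Delta,\qquad x_t\le2^{t+1}\sqrt{x_{t+1}}.$$
Since $x_{t_0+1}\le1+3/r\le3n$,
$$\log_2x_1\le\sum_{t\ge1}(t+1)2^{1-t}+2^{-t_0}\log_2(3n)\le8.$$
Thus $\eta_0\le\Delta/2$, which forces $T=[K]$. The total failure probability is at most $2n(t_0+2)e^{-L}\le\delta$. ∎

*Proof of Lemma 4.2.* Fix $z\le g/2$, and let $\tau(z)$ and $v(z)$ denote $\tau_K$ and $v_K$ under $U^z$. We first show that
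$$\min\{\tau(z),v(z)\}\le96\,rI. \tag{9}$$

*Case 1: $\mu(1/2)>3K$.* Then $p_{3K}\le1/2$, so $I\ge Kp_{2K}$. By Maclaurin's inequality, Lemma A.2(a) and (1),
$$\tau(z)\le\int_0^1e^{-r\mu(p)}dp=\int_0^\infty re^{-rs}p_s\,ds\le\Big(1+\frac1{rK}\Big)p_{2K}\le72\,rI.$$

*Case 2: $\mu(1/2)\le3K$.* Put $b=K-1-\mu_+$. A wrong prediction requires item $K$ to beat a strong item or lose to a weak one. Hence
$$v(z)\le\int_0^1\big(rb+\min\{1,r\mu_-\}\big)dp\le8rB,\qquad B=\int_0^1\big(b+\min\{K,\mu_-\}\big)dp.$$
Let $\tilde\mu=\min\{\mu,4K\}$. By (F1) and Fubini's theorem,
$$I\ge\int_0^1\min\{p,1-p\}\,d\tilde\mu(p)=\int_0^1|\tilde\mu(p)-\tilde\mu(1/2)|\,dp.$$
The function $b$ is convex and tends to $0$ at $1$. So for $p\le1/4$ we have $b(1/2)\le\frac23b(p)$, and the last integrand is at least $b(p)/3$. For $p\ge3/4$ we have $\mu_-(1/2)\le\frac23\mu_-(p)$, and the integrand is at least $\min\{K,\mu_-(p)\}/3$. As $b$ is nonincreasing and $\mu_-$ is nondecreasing, $I\ge B/12$. This proves (9).

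Under common noise, the event that $K$ wins shrinks as $z$ grows, and its conditional probability falls by at most $\Delta$. So $\tau(z)$ and $v(z)$ stay within $\Delta$ of $\tau_K$ and $v_K$. By Lemma A.1, the right side of (9) is at most $192\lambda_{m^*}/q$. Integrating over $[0,g/2]$ and using (4),
$$\tfrac g2\big(\min\{\tau_K,v_K\}-\Delta\big)\le192\,\Delta.$$
This rearranges to the claim. ∎

### A.3 Lower bound for passive designs

*Proof of Theorem 5.1.* For a menu $S$, write $\rho_k(z)=\rho(k|S)$ under $U^z$, and put
$$H(S)=\tfrac12\sum_k\big(\sqrt{\rho_k(0)}-\sqrt{\rho_k(g)}\big)^2.$$
Let $H_m$ be its average over menus of size $m$. We need three bounds on $H_m$.

First, $\sum_k|\rho_k'|\le2(a_{KK}+a_{K+1,K+1})$. The symmetry $z\mapsto g-z$ and (4) give $\int_0^g\mathbb E_S\sum_k|\rho_k'|\,dz\le4\Gamma_m$. Since $H(S)$ is at most the total variation distance,
$$H_m\le2\Gamma_m. \tag{10}$$

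Second, (3) and Jensen's inequality give $|\rho_k'|\le2a_{kk}\le2\kappa(\rho_k+n^{-2}\sqrt{\rho_k})$. Treating $\rho_k\ge n^{-4}$ and $\rho_k<n^{-4}$ separately,
$$(\rho_k')^2/\rho_k\le4\kappa|\rho_k'|+16\kappa^2n^{-4}.$$
By Cauchy–Schwarz, $H(S)\le\frac g8\int_0^g\sum_k(\rho_k')^2/\rho_k\,dz$. Hence $H_m\le2\kappa g\Gamma_m+2\kappa^2g^2n^{-3}$. We use this with (2) when $g\le1$, and use (10) otherwise. In both cases,
$$H_m\le C\kappa\gamma\,(\Gamma_m+\kappa\Gamma_2). \tag{11}$$

Third, under common noise, $U^0$ and $U^g$ give the same choice if $S$ misses both $K$ and $K+1$. They also do so if $1\in S$ and $\epsilon_1>\max\{\epsilon_K,\epsilon_{K+1}\}$. Thus $1-H_m\ge\max\{1-2q,\,q/3\}\ge1/7$.

Now fix a design and an estimator with error at most $\delta$. Draw a uniformly random labeling, and pair it with the labeling that exchanges $K$ and $K+1$. The two have different correct answers. Let $H$ be the mean of $H(S)$ under the design, given the labeling. Then $\mathbb EH$ is an average of the $H_m$ over the sizes that the design uses.

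Le Cam's inequality says that the two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov, 2009, Chapter 2). With Jensen's inequality and $\mathbb EH\le6/7$, this gives
$$4\delta\ge\mathbb E(1-H)^{2N}\ge(1-\mathbb EH)^{2N}\ge e^{-6N\,\mathbb EH}.$$
Since $\log(1/4\delta)\ge\frac13\log(n/\delta)$, the theorem follows from (10) and (11).

For a fixed list of menus, the same argument gives $4\delta\ge\mathbb E\prod_l(1-H(S_l))^2\ge1-2N\max_mH_m$. If $\kappa g\le1/4$, then $\sum_k(\rho_k')^2/\rho_k\le32\kappa^2$ gives $H(S)\le1/4$ for every $S$. The expectation is then at least $\exp(-6N\max_mH_m)$. This proves the remark after the theorem. ∎

### A.4 Comparing menu sizes

*Proof of Lemma 6.1.* Averaging Lemma A.2(a) over $s'\in[2K,4K]$ gives $\varphi(s)\le sI/(2K^2)$ for $s\ge4K$. Hence
$$q^2\int_{4K}^\infty e^{-qs}\varphi(s)\,ds\le I/(2K^2).$$
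If $qK\le8$, the range $s\le4K$ contributes at most $q^2I\le64I/K^2$. Lemma A.1 then gives $\lambda_m\le C\lambda_{m^*}$, and (4) proves the second claim. Applying it to $m=2$ and using (2),
$$\Gamma_{m^*}\ge c\,\Gamma_2\ge c\gamma/n^2. \tag{12}$$

Suppose now that $qK>8$, so that $K>8$. The range $K/8\le s\le4K$ contributes at most $q^2e^{-qK/8}I\le CI/K^2$. For $s\le K/8$, we use $n^{-2}\sqrt p\le p+n^{-3}p^{1/4}$ and Lemma A.2(b):
$$\varphi(s)\le\kappa\big(p_s+n^{-2}\sqrt{p_s}\big)\le512\,\kappa\,\Xi\,(1+s)I/K^2+\kappa n^{-3}e^{-z/4}.$$
Since $q^2\int_0^\infty(1+s)e^{-qs}ds\le2$, Lemma A.1 gives
$$\lambda_m(z)\le C\kappa\,\Xi\,\lambda_{m^*}(z)+C\kappa n^{-3}e^{-z/4}.$$
Integrate over $[0,g]$ and use (4). The last term contributes at most $C\kappa\gamma n^{-3}$, which is absorbed by (12). ∎

*Proof of Theorem 6.2.* By Lemma 6.1, $\max_m\Gamma_m+\kappa\Gamma_2\le C\kappa\,\Xi\,\Gamma_{m^*}$. Part (a) follows from Theorems 4.3 and 5.1. For part (b) we use two instances.

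*Widely spaced partworths.* Let $U_i=-iu$ and let $u\to\infty$. Then $\gamma=1$, and $\Gamma_m$ tends to the probability that $S$ contains $K$ and $K+1$ and misses $[K-1]$. This probability is at most
$$q^2\exp\Big(-\frac{(m-2)(K-1)}{n-2}\Big)\le\frac{\theta^2e^{3-\theta}}{K^2}.$$
At $m^*$ it is at least $c/K^2$, by (1). Theorems 4.3 and 5.1 give $N_m/N^*\ge c\,\Gamma_{m^*}/\Gamma_m$. Hence $\mathrm{Price}(m)\ge ce^\theta/\theta^2$.

*Two levels.* If $n<10K$, then $\Xi<10$ and the remaining bound follows from $\mathrm{Price}(m)\ge1$. Otherwise, give the top $K$ items the partworth $d=Q(1/n)-Q(1/K)$ and the rest the partworth $0$.

A top item's perceived utility exceeds $Q(1/n)$ with probability $1/K$, and any other item's does so with probability $1/n$. So a top item wins the full menu with probability at least $(1-e^{-1})e^{-1}>1/5$. At size $n$ this gives $\tau_K\ge1/(5K)$, while $\tau_{K+1}\le1/n\le\tau_K/2$. By (6), $N^*\le CK\log(n/\delta)$.

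At size $m$, let $Z$ be the minimum of $m-1$ independent uniform variables on $(0,1)$. Lowering every rival's partworth to $0$ and applying Jensen's inequality,
$$\tau_K\le\mathbb E\Psi_d(Z)\le\Psi_d(1/m)\le\max\{1,1/\theta\}\,\Psi_d(K/n)=\max\{1,1/\theta\}/\Xi .$$
Thus $\Gamma_m\le\max\{1,\theta\}/(K\Xi)$, and Theorem 5.1 gives $N_m/N^*\ge c\,\Xi/\max\{1,\theta\}$.

For the final display of the theorem, use the two-level bound when $\theta\le2\log(2\Xi)$. Otherwise use $e^\theta/\theta^2\ge ce^{\theta/2}\ge c\,\Xi$. ∎

*Proof of Theorem 6.3.* Suppose that the tail is exponential with rate $\beta$. The hazard rate is nondecreasing with limit $\beta$, so $\kappa\le\beta$. Also $\ell(t)=t/\beta+O(1)$ for $t\ge\log2$. Therefore $\ell(\log K)+\ell(\log(n/K))-\ell(\log n)$ is bounded for $K\le n/2$, and so is $\Xi$. For $K>n/2$ we have $\Xi\le2$.

By Theorem 6.2(a), $m^*$ has bounded price. The formula for $N^*$ follows from Theorems 4.3 and 5.1 and Lemma 6.1. By Theorem 6.2(b), bounded price keeps $\theta$ away from $0$ and $\infty$.

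Conversely, bounded price forces $\Xi$ to be bounded. We use the doubling argument of Hyers (1941). Put $t_j=2^j\log2$, and take $K=e^{t_j}$ and $n=K^2$. Then $2\ell(t_j)-\ell(t_{j+1})\le A$ for some constant $A$, that is,
$$\frac{\ell(t_j)}{t_j}-\frac{\ell(t_{j+1})}{t_{j+1}}\le\frac A{t_{j+1}}.$$
By concavity, $a=\lim_{t\to\infty}\ell(t)/t$ exists and $\ell(t)-at$ is nondecreasing. Summing the display from $j$ onward gives $\ell(t_j)-at_j\le A$. Hence $\ell(t)=at+O(1)$ for $t\ge\log2$. The support is unbounded above, so $a>0$, and the tail is exponential with rate $1/a$. ∎

*Proof of Theorem 6.4.* For Gaussian noise, $J(p)\le Cp\sqrt{\log(e/p)}$, which gives $\kappa\le C\sqrt{\log n}$. The quantity $\Xi$ does not depend on the scale of the noise. For the standard normal law, $Q(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$, so
$$Q(1/K)+Q(K/n)-Q(1/n)=\big(\sqrt\alpha+\sqrt{1-\alpha}-1+o(1)\big)\sqrt{2\log n}.$$
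Since $\log\bar F(x)\sim-x^2/2$, we get $\Xi=n^{(\sqrt\alpha+\sqrt{1-\alpha}-1)^2+o(1)}$. Now apply Theorem 6.2. ∎

*Proof of Theorem 6.5.* There are at most $\log_2n$ sizes in use. Let $m$ be the one with the largest $\Gamma_m$. Then $\max_{m'}\Gamma_{m'}\le C\,\Gamma_m$, by Lemma A.1 for $m'\ge m^*$ and by Lemma 6.1 for $m'<m^*$. Theorem 5.1 gives $N^*\ge cL/(\kappa^2\gamma\Gamma_m)$. It remains to show that $CL(\log n)^2/(\gamma\Gamma_m)$ samples per size suffice.

If $r(K-1)\le4\log n$, then $m\le Cm^*\log n$. Lemma A.1 gives $\Gamma_{m^*}\ge c\,\Gamma_m/(\log n)^2$, and Theorem 4.3 applies.

Otherwise, condition on $K\in S$ and put $Z=\bar F(M_K-U_K^z)$. By (3), $\lambda_m=q\,\mathbb EJ(Z)$ and $\mathbb EZ\ge\tau_K-\Delta$. By (F1), $J(Z)\ge Z-\mathbf 1[Z>1/2]$. By Maclaurin's inequality,
$$\mathbb P(Z>1/2)\le e^{-r\mu(1/2)}\le e^{-r(K-1)/2}\le n^{-2}.$$
So (4) gives $\Delta\ge g(\tau_K-\Delta-n^{-2})$. By (12), $\Delta\ge\Gamma_m\ge c\gamma/n^2$, and hence $\tau_K\le C\Delta/\gamma$. By (6), Step 1 at size $m$ returns $[K]$.

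In both cases the failure probability is at most $2n(\log_2n+t_0+1)e^{-L}\le\delta$. ∎
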